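# On Bickel and Ritov's conjecture for composite densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel and Ritov conjectured that the integral of the squared $k$th derivative of a density can be estimated as well without knowledge of the smoothness as with it. Efromovich and Low disproved this for Hölder classes. We consider periodic densities $g\circ h$ of $d$ variables, where $g$ is an unknown Hölder function of order $\beta$ in $t<d$ variables, $h$ is an unknown Hölder map of order $\gamma\ge1$, $k<\beta\le\gamma$, and the Hölder constant is known.

Here the answer changes at $\gamma_c=\max\{2,d/(d-t)\}$. Leave aside the case $\gamma=2\le d/t$. If $\gamma>2k+d/4$, the conjecture is true if and only if $\gamma\ge\gamma_c$. Whenever the outer function alone determines a rate slower than $n^{-1/2}$, we find the exact orders of the minimax and adaptive risks. Adaptation replaces $n^2$ by $n^2/(\ln n)^\kappa$, where $\kappa=1-(\gamma-1)(d-t)/d$ below $\gamma_c$ and $\kappa=0$ from $\gamma_c$ on. One estimator attains the adaptive rates without knowing $\beta$, $\gamma$ or $t$. In all cases it is minimax up to a power of $\ln n$.

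*Key words and phrases.* Quadratic functional, adaptation, composite function, minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For an integer $k\ge0$ we wish to estimate

$$\theta_k(f)=\int|\nabla^kf|^2=\|\Lambda f\|^2,\qquad \Lambda=(-\Delta)^{k/2}.$$

Fix a known $L\ge2$. We say that a function has *order* $\alpha$ if its derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$ at distances up to one. Distances between points are taken in the maximum norm.

For densities of order $\beta>k$ the optimal rate is $n^{-4(\beta-k)/(4\beta+d)}+n^{-1/2}$; see Bickel and Ritov (1988) and Birgé and Massart (1995). For $\beta>2k+d/4$ there are estimators which are *efficient*, by which we mean that, uniformly over the class,

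$$nE_f(\hat\theta_n-\theta_k(f))^2-4\operatorname{Var}_f\{\Lambda^2f(X_1)\}\to0.\tag{1.1}$$

Bickel and Ritov conjectured that one estimator, not depending on $\beta$, can have both properties. Efromovich and Low (1996a) showed for $d=1$ that none does. Below the root-$n$ threshold, $n^2$ has to be replaced by $n^2/\ln n$ in the rate. Logarithmic factors also appear in the adaptive rates for quadratic functionals over Sobolev, Besov and Nikolskii classes; see Efromovich and Low (1996b), Laurent and Massart (2000), Cai and Low (2006), Giné and Nickl (2008) and Cleanthous, Georgiadis and Lepski (2024). Han, Jiao and Mukherjee (2020) obtained adaptation at no cost, but for nonsmooth functionals.

We show that the logarithm is not a property of the functional alone. Suppose that the coordinates in which $f$ is rough are unknown as well. For

$$1\le t<d,\qquad\gamma\ge1,\qquad k<\beta\le\gamma,\tag{1.2}$$

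let $\mathscr C(\beta,\gamma,t)$ be the class of densities $f=g\circ h$, where $g:\mathbb T^t\to[-L,L]$ has order $\beta$ and $h:\mathbb T^d\to\mathbb T^t$ has order $\gamma$. The latter condition refers to the components of a lift $\mathbb R^d\to\mathbb R^t$, also denoted by $h$. Put $\gamma_c=\max\{2,d/(d-t)\}$ and

$$(d_*,\kappa)=\begin{cases}\big(d,\ 1-(\gamma-1)(d-t)/d\big),&\gamma<\gamma_c,\\[2pt] \big(d/\gamma+\max\{t,d/\gamma\},\ 0\big),&\gamma\ge\gamma_c.\end{cases}\tag{1.3}$$

The dimension $d_*$ is continuous in $\gamma$. The exponent $\kappa$ decreases from one to a positive limit and then jumps to zero. Define

$$\psi_n=n^{-\frac{4(\beta-k)}{4\beta+d_*}},\qquad \varphi_n=n^{-\frac{4(\gamma-k)}{4\gamma+d}},\qquad\psi_n^*=\Big(\frac{(\ln n)^\kappa}{n^2}\Big)^{\frac{2(\beta-k)}{4\beta+d_*}}.\tag{1.4}$$

We prove that the minimax rate over $\mathscr C(\beta,\gamma,t)$ is $\psi_n+\varphi_n+n^{-1/2}$, up to a power of $\ln n$. The conjecture concerns the logarithms themselves, so it calls for exact orders. We obtain them, except in the case $\gamma=2\le d/t$, whenever the term due to the outer function dominates:

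$$\frac{\beta-k}{4\beta+d_*}<\frac{\gamma-k}{4\gamma+d}.\tag{1.5}$$

This holds for all $\beta<\gamma d_*/d$, and in particular for all $\beta<\min(\gamma,2)$. The minimax rate is then $\psi_n+n^{-1/2}$, and for $\beta<2k+d_*/4$ the adaptive rate is $\psi_n^*$. For example, let $k=0$, $d=2$ and $t=1$. For $1\le\gamma<2$ the factor $\ln n$ of Efromovich and Low becomes $(\ln n)^{(3-\gamma)/2}$. For $\gamma>2$ it disappears and the conjecture is true.

An informal explanation is as follows. A search over $e^z$ subspaces of dimension $D\ge z$ costs $\sqrt{Dz}/n$ in the estimation of a squared norm, and adaptation forces $z$ to be at least of order $\ln n$. For $\gamma\ge\gamma_c$ one may take $z$ to be a power of $n$ anyway, so nothing is lost. For $\gamma<\gamma_c$ the best $z$ is bounded. The imposed $\ln n$ can then be spent on a search for $\nabla h$, which lowers $D$ and recovers part of the loss.

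Estimation of a composite function itself was studied by Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). When $k=0$, $\beta\le1$ and $2<\gamma\le d/t$, our $\psi_n$ equals $n^{-2\beta\gamma/(2\beta\gamma+d)}$, which up to logarithms is the squared $L_2$ rate in the last two papers. In this range, therefore, no estimator improves on the rate given by a first-order bias correction. Balakrishnan, Kennedy and Wasserman (2023) reached such a conclusion for models without smoothness structure. Cai and Low (2005) showed earlier that quadratic estimators can be suboptimal over classes which are not quadratically convex.

Our estimator uses exhaustive searches and is not intended for computation. We do not determine the logarithmic factors when $\gamma=2\le d/t$ or when (1.5) fails, apart from the efficient cases.

## 2. Main result

Assume (1.2), and write

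$$\mathscr R_n(\hat\theta_n)=\sup_{f\in\mathscr C(\beta,\gamma,t)}E_f(\hat\theta_n-\theta_k(f))^2 .$$

Set $p=d/\gamma$ and $m=\max(t,p)$. Then $d_*=\min(d,p+m)$, and $\gamma\ge\gamma_c$ if and only if $p+m\le d$. The letters $C$ and $c$ denote positive constants independent of $n$ and $f$, and $n$ is always large.

**THEOREM.** *There is an estimator $\hat\theta_n$, depending only on $k$, $d$ and $L$, with the following properties for all $(\beta,\gamma,t)$ satisfying (1.2).*

(i) $\mathscr R_n(\hat\theta_n)\le C\{(\ln n)^C(\psi_n^2+\varphi_n^2)+n^{-1}\}$.

(ii) *If (1.5) holds, then* $\mathscr R_n(\hat\theta_n)\le C\{(\psi_n^*)^2+n^{-1}\}$.

(iii) *If $\beta>2k+d_*/4$ and $\gamma>2k+d/4$, then (1.1) holds uniformly over $\mathscr C(\beta,\gamma,t)$.*

We first construct this estimator and bound its risk. The lower bounds are given afterwards.

### 2.1. Three lemmas

The first lemma is a tool based on medians of means [Lugosi and Mendelson (2019)] and resilient subsets [Steinhardt, Charikar and Valiant (2018)].

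**LEMMA 1.** *Let $Y_1,\dots,Y_n$ be iid vectors in a $D$-dimensional Euclidean space, with mean $\mu$ and $\operatorname{Var}\langle Y_1,v\rangle\le\sigma^2\|v\|^2$ for all $v$. There are absolute constants $c_*,C_*$ such that, for $1\le z\le c_*n$, a statistic $T=T(Y_1,\dots,Y_n;z)$ satisfies, with probability at least $1-e^{-z}$,*

$$|T-\|\mu\|^2|\le C_*\Big\{\sigma\|\mu\|\sqrt{z/n}+\sigma^2(\sqrt{Dz}+z)/n\Big\}.$$

*Proof.* Let $b=4\lceil10z\rceil$. Form $2b$ disjoint blocks of size $\lfloor n/2b\rfloor$, with means $u_1,\dots,u_b,v_1,\dots,v_b$. Put $\tau^2=\sigma^2/\lfloor n/2b\rfloor\asymp\sigma^2z/n$. Symmetrization and contraction give the first of the bounds

$$E\sup_{\|v\|\le1}\sum_i|\langle u_i-\mu,v\rangle|\le\tau(b+2\sqrt{bD}),\qquad E\sum_i|\langle u_i-\mu,\mu\rangle|\le b\tau\|\mu\|.$$

The set $\mathscr A$ on which neither quantity exceeds four times its bound has probability at least $1/2$. For $b$ independent coordinates, the Hamming distance to $\mathscr A$ is at least $y$ with probability at most $e^{-y^2/b}/P(\mathscr A)$ [Talagrand (1995), Proposition 2.1.1].

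Let $u_S$ be the average of the $u_i$, $i\in S$. Outside an event of probability $2e^{-b/16}$ there is thus a set $S_0$ with $|S_0|\ge3b/4$ such that, for all $S\subset S_0$ with $|S|\ge b/2$,

$$\|u_S-\mu\|\le8\tau(1+2\sqrt{D/b}),\qquad|\langle u_S-\mu,\mu\rangle|\le8\tau\|\mu\|.$$

Let $M_S$ be a median of $\langle u_S,v_i\rangle$, $i\le b$. Given the $u_i$, each of these numbers is farther than $8\tau\|u_S\|$ from $\langle u_S,\mu\rangle$ with probability at most $1/64$. The same happens to $M_S$ with probability at most $2^b64^{-b/2}=4^{-b}$, and hence to some $M_S$ with probability at most $2^{-b}$.

With probability at least $1-e^{-z}$, therefore, every $M_S$ with $S\subset S_0$ and $|S|\ge b/2$ satisfies the required bound. So does

$$T=\max_{|S'|\ge3b/4}\ \min_{S\subset S',\,|S|\ge b/2}M_S .$$

To bound $T$ from below take $S'=S_0$, and to bound it from above take $S=S'\cap S_0$. ∎

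**LEMMA 2.** *In the setting of Lemma 1, suppose that $\|\mu\|\le\sigma$. Let $\mathscr L_1,\dots,\mathscr L_r$ be finite families of subspaces, those in $\mathscr L_i$ having dimension at most $D_i$. For $z_0\ge1$ put*

$$Z_i=z_0+\sum_{l\le i}\ln|\mathscr L_l|,\qquad R=\frac{\sigma^2}n\sum_i(\sqrt{D_iZ_i}+Z_i),\qquad\delta=\min_{V_i\in\mathscr L_i}\operatorname{dist}(\mu,V_1+\dots+V_r).$$

*There is a data-driven subspace $\hat V$ of dimension at most $(\log_2n)\sum_iD_i$ such that $\operatorname{dist}(\mu,\hat V)^2\le C(\delta^2+R)$ with probability at least $1-re^{-z_0}\log_2n$.*

*Proof.* Suppose that we have a subspace $V_0$ at distance $\rho$ from $\mu$, and $n'\ge Z_r/c_*$ unused observations. For a path $(V_1,\dots,V_r)$ let

$$W_i=(V_0+\dots+V_i)\ominus(V_0+\dots+V_{i-1}).$$

This space has dimension at most $D_i$ and takes at most $e^{Z_i-z_0}$ values. Estimate $\|P_{W_i}\mu\|^2$ by the statistic $T_i$ of Lemma 1 with $z=Z_i$. With probability at least $1-re^{-z_0}$, for all paths and all $i$,

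$$\big|T_i-\|P_{W_i}\mu\|^2\big|\le\tfrac18\|P_{W_i}\mu\|^2+C\sigma^2(\sqrt{D_iZ_i}+Z_i)/n'.$$

Also $\sum_i\|P_{W_i}\mu\|^2=\rho^2-\operatorname{dist}(\mu,V_0+\dots+V_r)^2$. Add to $V_0$ the spaces of a path maximizing $\sum_iT_i$. The new squared distance is at most $\rho^2/4+\delta^2+CRn/n'$.

Let $Q$ be the largest positive integer with $Z_r\le c_*\lfloor n2^{-Q}\rfloor$, or zero if there is none. Then $2^{-Q}\le CZ_r/n$. Start from $V_0=\{0\}$ and repeat the step with disjoint samples of sizes $\lfloor n2^{-l}\rfloor$, $l=Q,Q-1,\dots,1$. The final squared distance is at most

$$4^{-Q}\sigma^2+\sum_{l\ge1}4^{1-l}(\delta^2+C2^lR)\le C(\delta^2+R).\qquad∎$$

We now construct the subspaces. The use of a net for $h$ together with a linear space for $g$ is taken from Baraud and Birgé (2014); we also need the reverse arrangement. Normalize lifts by $h(0)\in[0,1]^t$. Recall that a Hölder ball of order $\alpha$ on $[0,1]^d$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-d/\alpha}$ [Kolmogorov and Tikhomirov (1959)]. Let $\mathscr T_K$ be the space of trigonometric polynomials on $\mathbb T^t$ of degree at most $K$ in each variable.

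**LEMMA 3.** *There are families of subspaces of $L_2(\mathbb T^d)$, depending on $t$ and $\gamma$ but not on $\beta$, with the following properties.*

(a) *For $\gamma>1$ and $1/N\le\omega\le1$, the family $\mathscr P(N,\omega)$ has log-cardinality at most $C\omega^{-d/(\gamma-1)}$ and dimensions at most $CN^d\omega^{d-t}$. Every $f\in\mathscr C(\beta,\gamma,t)$ is within $C\{N^{-\beta}+(N\omega)^{-\gamma}\}$ of one of its members.*

(b) *For integers $K,u\ge1$, put $a=K^m\ln(2u)$ and $b=(Ku)^p$. The family $\mathscr L(K,u)$ has log-cardinality at most $C\min(a,b)$ and dimensions at most $C\max(a,b)\ln^{d+t}(2u)$. If $G\in\mathscr T_K$, $\|G\|_\infty\le1$ and $h$ has order $\gamma$, then $G\circ h$ is within $C/u$ of one of its members.*

*Proof.* (a) Take maps $h_0$ of order $\gamma$ whose gradients form an $\omega$-net for the gradients of all such maps. Given $h_0$, cut $[0,1]^d$ into cubes of side $\asymp1/(N\omega)$. Cut each cube further by the preimages under $h_0$ of a grid of cubes of side $1/N$. This gives at most $C(N\omega)^d\omega^{-t}$ cells. The subspace consists of the functions which are polynomials of degree at most $\gamma^2$ on each cell.

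If $\|\nabla h-\nabla h_0\|_\infty\le\omega$, then $h$ varies by at most $C/N$ on a cell. On that cell replace $g$ by a Taylor polynomial, with error $CN^{-\beta}$. Then replace $h$ by a Taylor polynomial, with error $C(N\omega)^{-\gamma}$.

(b) If $b<a$, use the spaces $\{G\circ h_0:G\in\mathscr T_K\}$ with $h_0$ in a $1/(Ku)$-net. Bernstein's inequality bounds the error by $C/u$.

Let $a\le b$. Take $G_0$ from a $1/u$-net of the unit ball of $(\mathscr T_K,\|\cdot\|_\infty)$, and $h_0$ of order $\gamma$ from a $1/K$-net. There are at most $e^{Ca}$ pairs. Put $M=\lceil\ln(2u)\rceil$ and cut $[0,1]^d$ into $\asymp b$ equal cubes. The subspace is spanned by the products of $(\partial^\alpha G_0)\circ h_0$, $|\alpha|<M$, with piecewise polynomials of degree at most $\gamma M$ on these cubes. Its dimension is at most $CbM^{d+t}$.

Choose the pair which approximates $(G,h)$. The piecewise Taylor polynomial $q$ of $h-h_0$ satisfies $|h-h_0-q|\le C/(Ku)$ and $|q|\le C/K$. Hence $|G(h)-G_0(h_0+q)|\le C/u$. The Taylor expansion of $G_0(h_0+q)$ in $q$ up to degree $M-1$ belongs to the subspace. By Bernstein's inequality its remainder is at most $C^M/M!=O(1/u)$. ∎

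### 2.2. The estimator

Let $S_F$ be the Fourier projection on frequencies of Euclidean length at most $F$. Let $F_*$ be the largest power of two not exceeding $n^{1/(4k+d)}/\ln n$. With $\delta_x$ denoting the unit mass at $x$, put

$$U=\frac1{n(n-1)}\sum_{i\ne j}\langle\Lambda S_{F_*}\delta_{X_i},\Lambda S_{F_*}\delta_{X_j}\rangle .$$

This is the $d$-variate form of the projection estimate of Efromovich and Low (1996a). We add to it a penalized maximum, in the manner of Laurent and Massart (2000).

A *candidate* is a subspace $V\subset L_2$ together with a number $z$. Let $t'$ range over $1,\dots,d-1$, and let $\gamma'$ range over the multiples of $1/\lceil\ln n\rceil$ in $(1,\ln n]$. Using the families of Lemma 3 for each $(t',\gamma')$, we form three kinds of candidates.

1. The whole space $L_2$, with $z=4\ln n$.
2. The members of $\mathscr P(N,\omega)$, with $z=4\ln n+\ln|\mathscr P(N,\omega)|$. Here $N\le n^2$ is a power of two and $\omega=(\ln n)^{-(\gamma'-1)/d}\ge1/N$. Families with $z>\ln^2n$ are discarded.
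3. One space $\hat V$ for each *plan*, with $z=\ln^2n$.

A plan consists of a power of two $F\in[F_*,n^2]$ and an ordered list of at most $3\log_2n$ families $\mathscr L(K,u)$, where $K,u\le n^4$ are powers of two. Put $\Pi=S_{n^2}-S_F$. The space $\hat V$ is obtained by applying Lemma 2 to the vectors $\Pi\delta_{X_i}$, $i\le n/2$, and to the images of the listed families under $\Pi$, with $z_0=\ln^2n$. Since $f\le L$, the assumptions of that lemma hold with $\mu=\Pi f$ and $\sigma^2=L$.

A *band* is an interval $B=(F,F']$ whose endpoints are powers of two, with $F_*\le F<F'\le\min(F\ln n,n^2)$. Put

$$A_B=\Lambda(S_{F'}-S_F),\qquad\mu_B=A_Bf,\qquad\sigma_B^2=L(2\pi F')^{2k}.$$

The vectors $A_B\delta_{X_i}$ have mean $\mu_B$ and covariance at most $\sigma_B^2$ times the identity. For a candidate $(V,z)$, project these vectors on $W=A_BV$ for the $n_2$ indices $i>n/2$. Let $T_{B,V}$ be the resulting statistic of Lemma 1, and put

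$$\operatorname{pen}_{B,V}=2C_*\sigma_B^2(\sqrt{z\dim W}+z)/n_2 .$$

The estimator is

$$\hat\theta_n=U+\min\Big\{n,\ \max\sum_B(T_{B,V_B}-\operatorname{pen}_{B,V_B})\Big\}.\tag{2.1}$$

The maximum is over all collections of disjoint bands, including the empty one, and all choices of a candidate $V_B$ for each band.

### 2.3. Proof of the theorem

There are $\exp\{O(\ln n\ln\ln n)\}$ plans. The numbers of bands and of families $\mathscr P$ are bounded by powers of $\ln n$. Hence the conclusions of Lemmas 1 and 2 hold in all their applications, outside an event of probability $o(n^{-3})$. Because of the truncation in (2.1), that event contributes $o(1/n)$ to the mean squared error of $\hat\theta_n-U$. We work on its complement.

If $\gamma>1$, we use the candidates with $t'=t$ and the largest $\gamma'\le\gamma$. A map of order $\gamma$ also has order $\gamma'$, and the constants in Lemma 3 stay bounded as $\gamma'\uparrow\gamma$. Since $\gamma-\gamma'\le1/\ln n$ and $N,K,u\le n^4$, the bounds of that lemma change by bounded factors only. We therefore write $\gamma$ for $\gamma'$.

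Let $N$ be the largest power of two not exceeding $\{n^2/(\ln n)^\kappa\}^{1/(4\beta+d_*)}$. Then $N\le n^2$ and

$$\psi_n^*\asymp N^{2k-2\beta}\asymp N^{2k}\sqrt{N^{d_*}(\ln n)^\kappa}/n .\tag{2.2}$$

The Hölder norm of order $\beta$ of $f$ is bounded, so $\|\Lambda(f-S_Ff)\|\le CF^{k-\beta}$. Put

$$\zeta_F=\min\{F^{2k-2\beta},\ F^{2k-\beta}(\ln n)^{k+1}n^{-1/2}\}.$$

For $B=(F,F']$ and $z\le\ln^2n$ we have

$$\sigma_B\|\mu_B\|\sqrt{z/n_2}\le C\zeta_F+\sigma_B^2z/n_2,$$

as is seen by considering whether or not $\|\mu_B\|\le\sigma_B\sqrt{z/n_2}$. Lemma 1 then gives

$$\big|T_{B,V}-\|P_W\mu_B\|^2\big|\le\operatorname{pen}_{B,V}+C\zeta_F.$$

Disjoint bands are orthogonal and have different left endpoints. It follows that

$$\big|\hat\theta_n-U-\|\Lambda(f-S_{F_*}f)\|^2\big|\le C\sum_{F\ge F_*}\zeta_F+C\psi_n^*+\mathscr E,\tag{2.3}$$

where $F$ runs over powers of two and

$$\mathscr E=\sum_B\big\{\operatorname{dist}(\mu_B,A_BV_B)^2+2\operatorname{pen}_{B,V_B}\big\}.$$

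In $\mathscr E$ we may use any partition of $(F_*,N]$ into bands and any candidates. If $N\le F_*$, then $\mathscr E=0$.

If $\beta>2k$, then $\sum\zeta_F=o(n^{-1/2})$. If $\beta\le2k$, split the sum at $N$ and use $N^\beta n^{-1/2}\le N^{-d_*/4}$ to get $\sum\zeta_F\le C\psi_n^*$.

The statistic $U$ is unbiased for $\|\Lambda S_{F_*}f\|^2$. Its Hoeffding decomposition gives

$$\operatorname{Var}_fU=4n^{-1}\operatorname{Var}_f\{\Lambda^2S_{F_*}f(X_1)\}+O(F_*^{4k+d}n^{-2}),\tag{2.4}$$

and the last term is $o(1/n)$. If $\beta>2k$, then $\Lambda^2S_{F_*}f\to\Lambda^2f$ in $L_2$, uniformly in $f$. If $\beta\le2k$, then $F_*\le N$ and the first term is at most $CN^{4k-2\beta}n^{-1}\ln n=o((\psi_n^*)^2)$.

All three assertions will therefore follow from the bounds

$$\mathscr E\le C(\ln n)^C(\psi_n+\varphi_n)\ \text{ in general},\qquad\mathscr E\le C\psi_n^*\ \text{ under (1.5)}.\tag{2.5}$$

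For (iii), note that its assumptions make the first bound $o(n^{-1/2})$.

*The case $\gamma<\gamma_c$.* Let $N_1$ be the smallest power of two which is at least $\max(F_*,N/\ln n)$. Below $N_1$ use the bands $(F,2F]$ and the candidate $L_2$. They contribute at most $CN^{2k+d/2}/n\le C\psi_n^*$.

There remains the band $(N_1,N]$. With the candidate $L_2$ it contributes at most $C\psi_n^*(\ln n)^{(1-\kappa)/2}$. This proves the first bound in (2.5), and also the second if $\gamma=1$.

Let $\gamma>1$ and assume (1.5), which now means $\beta<\gamma$. Lemma 3(a) provides a candidate within $CN^{-\beta}$ of $f$, with $z\le C\ln n$ and dimension at most $CN^d(\ln n)^{\kappa-1}$. By (2.2), the band then contributes at most $C\psi_n^*$.

*The case $\gamma\ge\gamma_c$.* Now $d_*=p+m$ and $\psi_n^*=\psi_n$. We use only the bands $(F,2F]$.

By Jackson's theorem, $g=\sum_Kg_K$, where $K$ runs over powers of two, $g_K\in\mathscr T_K$ and $\|g_K\|_\infty\le CK^{-\beta}$. By Bernstein's inequality, the Hölder norm of order $\gamma$ of $g_K\circ h$ is at most $CK^{\gamma-\beta}$. Thus the part of $g_K\circ h$ above frequency $F$ has norm at most $CK^{\gamma-\beta}F^{-\gamma}$.

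Fix $s\in(1,\beta+1]$. For $K\le N$, let $u_K$ be the smallest power of two which is at least $(N/K)^s$; then $u_K\le n^4$. Let $a_K,b_K$ be the numbers attached to $(K,u_K)$ in Lemma 3(b), and put

$$l_K=1+\log_2(N/K),\qquad\epsilon_K=K^{-\beta}(K/N)^s,\qquad y_K=K^{d_*/2}(N/K)^{sp/2}.$$

Then $a_Kb_K\asymp l_Ky_K^2$ and $\min(a_K,b_K)\ge cK^p$.

Consider the plan with cutoff $F$ which lists $\mathscr L(K,u_K)$, $K_1\le K\le N$, in increasing order of $\min(a_K,b_K)$. Its approximation error satisfies

$$\delta\le C\Big\{N^{-\beta}+\sum_{K_1\le K\le N}\epsilon_K+\sum_{K<K_1}K^{\gamma-\beta}F^{-\gamma}\Big\}.\tag{2.6}$$

For $K'\le K$ we have $a_{K'}\le Ca_K(K'/K)^m\ln(2K/K')$. Up to bounded factors, $b_K$ is geometric with ratio $2^{p(1-s)}\ne1$. Consequently, for any $y$, those terms of either sequence which are at most $y$ have sum at most $Cy$. In Lemma 2 we thus have $Z_K\le\ln^2n+C\min(a_K,b_K)$, while $\sqrt{D_K}\le Cl_K^Cy_KK^{-p/2}$. Setting

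$$R'=n^{-1}\sum_{K_1\le K\le N}l_K^Cy_K(1+K^{-p/2}\ln^3n),$$

we obtain

$$\operatorname{dist}(\Pi f,\hat V)^2\le C(\delta^2+R'),\qquad\operatorname{pen}_{B,\hat V}\le C\sigma_B^2R'/\ln n .\tag{2.7}$$

Suppose first that $\beta<d_*/p$. Since $d_*/p\ge2$, we can choose $s$ with $\max(\beta,1)<s<\min(d_*/p,\beta+1)$. Use the plan with $F=F_*$ and $K_1=1$ for every band. As $s>\beta$, (2.6) gives $\delta\le CN^{-\beta}$. As $y_K=N^{d_*/2}(K/N)^{(d_*-sp)/2}$, we get $R'\le CN^{d_*/2}/n\le CN^{-2\beta}$. The bands are orthogonal and there are $O(\ln n)$ of them, so (2.7) yields $\mathscr E\le CN^{2k-2\beta}$, as required.

Suppose finally that $\beta\ge d_*/p$. Take $s=(4\beta+d_*)/(4+p)$, which lies in $[d_*/p,\beta]$. Then $\epsilon_K$ is nonincreasing and $y_K/n\asymp\epsilon_K^2$. Put $F_0=N^{s/\gamma}\asymp n^{2/(4\gamma+d)}$. The bands with $F<F_0$, taken with the candidate $L_2$, contribute at most $C\varphi_n\sqrt{\ln n}$.

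For each other band write $F=F_0^{1-w}N^w$. Use the plan with this cutoff $F$ and with $K_1\le N^w<2K_1$. Since $\epsilon_1=F_0^{-\gamma}$ and $\epsilon_N=N^{-\beta}$,

$$K_1^{\gamma-\beta}F^{-\gamma}\asymp\epsilon_{K_1},\qquad F^{2k}\epsilon_{K_1}^2\asymp\varphi_n^{1-w}\psi_n^w .$$

By (2.6) and (2.7), this band contributes at most

$$Cl_{K_1}^C(1+K_1^{-p/2}\ln^3n)\,\varphi_n^{1-w}\psi_n^w,$$

with an additional factor $\ln^2n$ if $\beta=\gamma$. This proves the first bound in (2.5).

Under (1.5) we have $\beta<\gamma$ and $\varphi_n\le N^{-c}\psi_n$, so that $\varphi_n^{1-w}\psi_n^w\le C(K_1/N)^c\psi_n$. Different bands have different values of $K_1$, and summation gives $\mathscr E\le C\psi_n$. The theorem is proved. ∎

When $\gamma<\gamma_c$ and $\beta$ is known, the logarithm can be avoided. Replace $F_*$ by $n^{2/(4\beta+d)}$. Then $U$ has bias $O(\psi_n)$, and (2.4) gives

$$\mathscr R_n(U)\le C(\psi_n^2+n^{-1}).\tag{2.8}$$

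### 2.4. Lower bounds

Let $f_0\equiv1$. This density belongs to all our classes.

**PROPOSITION.** *Assume (1.2).*

(i) *Every estimator satisfies $\mathscr R_n(\hat\theta_n)\ge c(\psi_n^2+\varphi_n^2+n^{-1})$, except that $\psi_n$ is divided by a power of $\ln n$ when $\gamma=2\le d/t$.*

(ii) *Let $\gamma<\gamma_c$. If $E_{f_0}(\hat\theta_n-\theta_k(f_0))^2=O(n^{-\delta}\psi_n^2)$ for some $\delta>0$, then*

$$\liminf_{n\to\infty}\mathscr R_n(\hat\theta_n)/(\psi_n^*)^2>0.$$

As in Brown and Low (1996) and Efromovich and Low (1996a), the risk is bounded through the second moment of a likelihood ratio. Here it is the ratio of a mixture in which $h$ is random at all scales. The idea of hiding a signal along an unpredictable object comes from the path detection problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). The next lemma removes the scales one at a time, with a total loss that does not depend on their number.

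Consider finitely many independent random elements arranged in levels $j=j_0,\dots,J$. Write $E_j$ for the conditional expectation given the levels up to $j$.

**LEMMA 4.** *Let $V=\int v_s\,\nu(ds)$, where $\nu$ is finite and the $v_s\ge0$ are uniformly bounded. Suppose that $v_s$ depends on level $j$ only through a nonrandom set $I_j(s)$ of at most $M$ elements. Suppose also that, for every element $i$ of level $j$, we always have*

$$\int1\{i\in I_j(s)\}\,E_jv_s\,\nu(ds)\le\varepsilon_j .$$

*If $M\sum_j\varepsilon_j\le1$, then $Ee^V\le e^{2EV}$.*

*Proof.* We use the inequality for weakly self-bounding functions [Boucheron, Lugosi and Massart (2013), Theorem 6.19]. Let $Y\ge0$ be a function of independent variables. Suppose that $Y_i\le Y$ does not depend on the $i$th variable and that $\sum_i(Y-Y_i)^2\le AY$. Then

$$\ln Ee^{Y/a}\le\frac{EY}{a-A/2}\qquad\text{for }a>A/2 .$$

Fix the levels below $j$, and take $Y=E_jV$ and $Y_i=\int1\{i\notin I_j(s)\}E_jv_s\,\nu(ds)$. Then $0\le Y-Y_i\le\varepsilon_j$ and $\sum_i(Y-Y_i)\le MY$. Hence

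$$E_{j-1}\exp(E_jV/a)\le\exp\{E_{j-1}V/(a-M\varepsilon_j/2)\}.$$

Start with $j=J$ and $a=1$, and iterate. The denominator never falls below $1/2$. ∎

*Proof of the proposition.* The terms $\varphi_n^2$ and $n^{-1}$ are classical. Take $h=(u,0,\dots,0)$ and a smooth $g$ equal to $1+cv_1$ for $|v_1|\le1/4$. This shows that the class contains all densities in a small Hölder ball of order $\gamma$ about $f_0$. The minimax risk over such a ball is at least $c(\varphi_n^2+n^{-1})$ [Birgé and Massart (1995)]. We turn to $\psi_n$ and $\psi_n^*$.

*The mixture.* Let $Z=2^{j_0d}$, where $j_0=3$ for (i), and $j_0\ge3$ with $Z\le\ln n$ for (ii). If $t\le p$ and $\gamma<2$, let $P$ be a prime in $[\ln n,2\ln n]$. Otherwise let $P=1$. Redefine $N$ as the smallest multiple of $P$ exceeding $(n^2/Z^\kappa)^{1/(4\beta+d_*)}$. For a small constant $c_1$ put $a=c_1N^{-\beta}$ and $\lambda=na^2$. Then

$$\lambda^2\le c_1^4N^{d_*}Z^\kappa .\tag{2.9}$$

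Let $\ell_j=2^{-j}$. For a small constant $c_0$, let $J$ be the largest integer with $c_0N\ell_J^\gamma\ge P$. Put

$$b_j=2^{-\eta(j-j_0)}+2^{-\eta(J-j)},\qquad q_j=c_0Nb_j\ell_j^\gamma,$$

where $\eta>0$ is small enough for the geometric series below to converge. In the exceptional case $\gamma=2\le d/t$ we take $b_j=1/J$ instead, and replace $n^2$ by $n^2(\ln n)^{d+1}$ in the definition of $N$.

Let $\chi$ be smooth, equal to one for $|x|\le2$ and to zero for $|x|\ge3$. For $z$ in the grid $\mathscr G_j\subset\mathbb T^d$ of mesh $\ell_j$, put $\chi_{jz}(x)=\chi((x-z)/\ell_j)$. Write $x=(x',x'')$, with $t$ and $d-t$ coordinates, and define

$$h(x)=x'+c_0\sum_{j=j_0}^Jb_j\ell_j^\gamma\sum_{z\in\mathscr G_j}\chi_{jz}(x)\Big\{\omega_{jz}+\Omega_{jz}\frac{x-z}{\ell_j}\Big\}+\frac PN\sum_{z\in\mathscr G_J}\chi_{Jz}(x)\,\upsilon_z .$$

The entries of $\omega_{jz}\in\mathbb R^t$ and $\Omega_{jz}\in\mathbb R^{t\times d}$ have a fixed $C^\infty$ density supported in $[-1,1]$. The $\upsilon_z$ are uniform on $[0,1]^t$. All these variables are independent. Level $j$ consists of the pairs $(\omega_{jz},\Omega_{jz})$.

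The $j$th term has Hölder norm of order $\gamma$ at most $Cc_0b_j$, the last term has norm at most $Cc_0$, and $\sum b_j\le C$. Fix $c_0$ so that $h$ has order $\gamma$ and $h-x'$ has Lipschitz constant at most $1/2$. Then, for every $x''$,

$$x'\mapsto h(x',x'')\ \text{ is a bi-Lipschitz bijection, with constants }1/2\text{ and }3/2.\tag{2.10}$$

Let $H=\partial_1^{\,d+t+1}H_0$, where $H_0\ne0$ is smooth and supported in $(0,1)^t$, and $|H|\le1$. Let $(\xi_i)$ be an $N$-periodic array on $\mathbb Z^t$, to be specified, with $|\xi_i|\le2^t$ and mean square one. Put

$$G(v)=\sum_i\xi_iH(v-i),\qquad f=1+a\Big\{G(Nh)-\int G(Nh)\Big\}.$$

For small $c_1$, the density $f$ belongs to $\mathscr C(\beta,\gamma,t)$. By (2.10), $\|f-1\|^2\asymp a^2$ and $\theta_1(f)\ge ca^2N^2$. For $k\ge1$, Jensen's inequality applied to the Fourier coefficients gives $\theta_k(f)\ge\theta_1(f)^k/\|f-1\|^{2k-2}$. For every $k$ we thus have, always,

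$$\theta_k(f)-\theta_k(f_0)\ge\Gamma_n:=cN^{2k-2\beta}.$$

Let $I_n$ be the second moment under $f_0$ of the likelihood ratio of this mixture. With tildes marking an independent copy,

$$I_n=E\Big(\int f\tilde f\Big)^n\le E\exp\Big\{\lambda\int wG(Nh)\Big\},\qquad w=\tilde G(N\tilde h)-\int\tilde G(N\tilde h).$$

We shall show that, for small $c_1$,

$$I_n\le e^{CZ}.\tag{2.11}$$

This implies the proposition. Let $R_0$ be the risk at $f_0$. The event $\{\hat\theta_n-\theta_k(f_0)\ge\Gamma_n/2\}$ has probability at most $4R_0/\Gamma_n^2$ under $f_0$. By the Cauchy–Schwarz inequality, it has probability at most $2\sqrt{I_nR_0}/\Gamma_n$ under the mixture. Therefore

$$\mathscr R_n(\hat\theta_n)\ge\max\Big\{R_0,\ \tfrac14\Gamma_n^2\big(1-2\sqrt{I_nR_0}/\Gamma_n\big)\Big\}.$$

In (i), $I_n$ is bounded and $\Gamma_n\asymp\psi_n$, with a logarithmic loss in the exceptional case. In (ii), choose $Z\asymp\ln n$ so that $e^{CZ}\le n^{\delta/2}$. Then $\Gamma_n\asymp\psi_n^*$ and $I_nR_0=o(\Gamma_n^2)$.

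*Proof of (2.11) when $t\le p$.* Here $d_*=\min(d,2p)$, and $\xi$ is nonrandom. If $P=1$, take $\xi_i\equiv1$. Otherwise take

$$\xi_i=\prod_{l=1}^t\Big\{\Big(\frac{i_l}P\Big)+P^{-1/2}\Big\},$$

where $(\frac\cdot P)$ is the Legendre symbol. Over a period, this symbol sums to zero, and its product with any nontrivial shift of itself sums to $-1$. Hence the average of $\xi_i\xi_{i+i'}$ over a period is $1\{i'\in P\mathbb Z^t\}$. For $\upsilon$ uniform on $[0,1]^t$ it follows that

$$EG(v+P\upsilon)=0,\qquad EG(v+P\upsilon)G(v'+P\upsilon)=\rho(v-v'),$$

where

$$\rho(v)=\sum_{i\in P\mathbb Z^t}\int H(y+v-i)H(y)\,dy .$$

The function $\rho$ is bounded and vanishes at distance more than one from $P\mathbb Z^t$. It is also the derivative $\partial_1^{\,d+t+1}$ of a bounded function. These bounds do not depend on $P$.

Condition on $\tilde h$, so that $w$ is a fixed bounded function. For $z\in\mathscr G_J$, let $Q_z$ be the cube of side $\ell_J$ centered at $z$, and put $Y_z=\int_{Q_z}wG(Nh)$. By (2.9),

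$$\lambda^2\ell_J^{2d}\le C\lambda^2(P/N)^{2p}\le Cc_1^4,\tag{2.12}$$

so we may assume that $4^d\lambda|Y_z|\le1$.

Divide $\mathscr G_J$ into its $4^d$ residue classes modulo $4\ell_J$. Given all variables except the $\upsilon_z$ of one class, the $Y_z$ of that class are independent and centered. Their second moments are

$$v_z=\int_{Q_z}\!\int_{Q_z}w(x)w(y)\,\rho(Nh(x)-Nh(y))\,dx\,dy\ge0 .$$

Convexity over the classes, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives

$$E\exp\Big(\lambda\sum_zY_z\Big)\le Ee^V,\qquad V=16^d\lambda^2\sum_zv_z .$$

Now condition also on all the $\upsilon_z$. Each $v_z$ depends on boundedly many elements of each level, and we shall apply Lemma 4.

Let $j_0\le j\le J$ and $r_j=\ell_j/q_j$. If $z_1\in\mathscr G_j$ is nearest to $z$, then $\chi_{jz_1}=1$ on $Q_z$. For $x,y\in Q_z$ we can therefore write

$$Nh(x)-Nh(y)=s\zeta+v,\qquad s=|x-y|/r_j .$$

Here $\zeta$ is, up to sign, the column of $\Omega_{jz_1}$ corresponding to the largest coordinate of $x-y$ in absolute value, and $v$ does not depend on $\zeta$. Integrating by parts in $\zeta_1$ when $s>1$, and using the support of $\rho$, we get

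$$|E_{j-1}\rho(Nh(x)-Nh(y))|\le\frac C{(1+s)^{d+t+1}}\,E_{j-1}1\{\operatorname{dist}(Nh(x)-Nh(y),P\mathbb Z^t)\le1+2s\}.$$

Fix $h$, $x$ and $S\ge1$, and consider the points $y$ with $s\le S$ at which the indicator equals one. Their coordinates $y''$ lie in a set of measure at most $(2Sr_j)^{d-t}$. For each $y''$, at most $CS^t(1+Nr_j/P)^t$ lattice points are within reach. By (2.10), each of them accounts for a set of $y'$ of measure at most $C(S/N)^t$. Summing over dyadic $S$, we find

$$E_{j-1}v_z\le C\ell_J^d\big(N^{-t}r_j^{d-t}+P^{-t}r_j^d\big).$$

An element of level $j$ affects at most $C(\ell_j/\ell_J)^d$ cubes, and $r_{j+1}\asymp r_j$. So we may take $\varepsilon_J=C\lambda^2\ell_J^{2d}$ and, for $j<J$,

$$\varepsilon_j=C\lambda^2N^{-d}b_j^{-d}\big\{\ell_j^{\,d-(\gamma-1)(d-t)}+P^{-t}\ell_j^{\,d(2-\gamma)}\big\}.$$

The same estimate gives $EV\le CZ\varepsilon_{j_0}$. There are three possibilities for the sum over $j<J$.

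- If $\gamma<2$, both powers of $\ell_j$ are positive, the first being $d\kappa$. Since $P\ge Z$, the sum is at most $C\lambda^2N^{-d}Z^{-\kappa}$.
- If $\gamma>2$, the second term dominates and grows with $j$. The sum is at most $C\lambda^2N^{-d}\ell_J^{d(2-\gamma)}\le C\lambda^2N^{-2p}$.
- If $\gamma=2$, the sum is at most $C\lambda^2N^{-d}J^{d+1}$. This is the exceptional case, for which $N$ was enlarged.

In each case (2.9) and (2.12), with the enlarged $N$ when $\gamma=2$, give $\sum_j\varepsilon_j\le Cc_1^4$, where $C$ does not depend on $c_1$. For small $c_1$, Lemma 4 yields (2.11).

*Proof of (2.11) when $t>p$.* Here $P=1$ and $d_*=\min(d,t+p)<2t$. Let the $\xi_i$, $i\in(\mathbb Z/N\mathbb Z)^t$, be independent symmetric signs, independent of $h$. Given $h$ and $\tilde h$, we have $\int wG(Nh)=\xi^{\mathsf T}A\tilde\xi$. The entry $A_{ii'}$ is the covariance, under Lebesgue measure, of the $i$th periodized bump composed with $Nh$ and the $i'$th composed with $N\tilde h$.

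By (2.10), the bumps composed with $Nh$ have disjoint supports of measure at most $CN^{-t}$, and likewise for $\tilde h$. Hence $\|A\|_{\rm op}\le CN^{-t}=o(1/\lambda)$. Writing each squared integral as a double integral, we also get

$$\sum A_{ii'}^2\le2\iint_{\mathscr D}1\{|h(x)-h(y)|\le1/N\}\,dx\,dy+CN^{-2t},$$

where $\mathscr D=\{(x,y):|\tilde h(x)-\tilde h(y)|\le1/N\}$ and distances are taken on the torus.

Replacing first $\xi$ and then $\tilde\xi$ by standard Gaussian vectors can only increase $E\exp(\lambda\xi^{\mathsf T}A\tilde\xi)$. This conditional expectation is therefore at most

$$\det(I-\lambda^2A^{\mathsf T}A)^{-1/2}\le\exp\Big(\lambda^2\sum A_{ii'}^2\Big).$$

Consequently $I_n\le CEe^V$, where

$$V=2\lambda^2\iint_{\mathscr D}1\{|h(x)-h(y)|\le1/N\}\,dx\,dy .$$

Condition on $\tilde h$ and the $\upsilon_z$. We claim that, for $j_0-1\le j\le J$,

$$E_j1\{|h(x)-h(y)|\le1/N\}\le C\min\Big\{1,\big[q_j\min(|x-y|/\ell_j,1)\big]^{-t}\Big\}.\tag{2.13}$$

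For $j>J-3$ this is trivial because $q_j\le C$. Let $j\le J-3$. If $|x-y|\le\ell_{j+1}$, take the point $z\in\mathscr G_{j+1}$ nearest to $x$. Its cutoff equals one at both $x$ and $y$, and we integrate over one column of $\Omega_{j+1,z}$ as before. If $|x-y|>\ell_{j+1}$, take the point $z\in\mathscr G_{j+3}$ nearest to $x$. Its cutoff equals one at $x$ and zero at $y$, and we integrate over $\omega_{j+3,z}$. In both cases (2.13) follows because the variable has a bounded density.

For given $x$ and $y''$, (2.10) shows that the section of $\mathscr D$ in $y'$ has measure at most $CN^{-t}$. Moreover $|x-y|\ge|x''-y''|$ and, for $q\ge1$,

$$\int_{[-1,1]^{d-t}}\min\{1,(q|v|)^{-t}\}\,dv\le C\{q^{-t}\ln(2q)+q^{-(d-t)}\}.$$

An element of level $j$ affects only those pairs in which $x$ or $y$ lies in a fixed cube of side $6\ell_j$. Lemma 4 may thus be used with

$$\varepsilon_j=C\lambda^2N^{-t}\ell_j^dq_j^{-t}\ln(2q_j)+C\lambda^2N^{-d}b_j^{-(d-t)}\ell_j^{\,d-(\gamma-1)(d-t)},$$

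and again $EV\le CZ\varepsilon_{j_0}$.

We have $\ell_j^d\le CN^{-p}2^{d(J-j)}$ and $2^{(\gamma-\eta)(J-j)}\le q_j\le C2^{\gamma(J-j)}$. Since $\gamma t>d$, the first terms sum to at most $C\lambda^2N^{-t-p}$.

If $\gamma<\gamma_c$, then $t+p>d$ and this bound tends to zero. The second terms then sum to at most $C\lambda^2N^{-d}Z^{-\kappa}$.

If $\gamma\ge\gamma_c$, then $d\le\gamma(d-t)$, so that

$$\ell_j^{\,d-\gamma(d-t)}\le\ell_J^{\,d-\gamma(d-t)}\le CN^{d-t-p}.$$

The second terms are then at most $C\lambda^2N^{-t-p}(\ell_j/b_j)^{d-t}$, and they sum to at most $C\lambda^2N^{-t-p}$.

In both cases (2.9) gives $\sum_j\varepsilon_j\le Cc_1^4$, and Lemma 4 yields (2.11). This completes the proof. ∎

We can now decide the conjecture for composite densities.

**COROLLARY.** *Fix $1\le t<d$ and $\gamma\ge1$ with $\gamma>2k+d/4$, and exclude the case $\gamma=2\le d/t$. An estimator which is rate optimal over $\mathscr C(\beta,\gamma,t)$ for every $\beta\in(k,\gamma]$, and efficient for every $\beta\in(2k+d_*/4,\gamma]$, exists if and only if $\gamma\ge\gamma_c$.*

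*Proof.* Let $\gamma\ge\gamma_c$. For $\beta>2k+d_*/4$ the estimator (2.1) is efficient. For $\beta\le2k+d_*/4$, the left side of (1.5) is at most $1/8$ and the right side exceeds $1/8$. The risk is then $O(\psi_n^2)$, because $\kappa=0$. Both rates are optimal by part (i) of the proposition.

Let $\gamma<\gamma_c$. An estimator which is efficient for $\beta=\gamma$ has risk $O(1/n)$ at $f_0$. Part (ii) of the proposition therefore applies to every $\beta\in(k,2k+d/4)$. Since $\kappa>0$, comparison with (2.8) shows that the estimator is rate optimal for none of these values. ∎
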